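# Truncated variation of heavy-tailed processes and fields: exact tails and stable fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated variation of a random field $X$ on the unit cube of $\mathbb R^d$ is the least total variation of a function within uniform distance $c/2$ of $X$. We show that one bound $\|X(t)-X(s)\|_k\le C|t-s|^q$, with $0<q<1$ and $kq>1$, controls it in every dimension, with an optimal tail exponent. We then study symmetric $\alpha$-stable moving averages with a smooth homogeneous kernel and Hurst index $H$, for $1<\alpha<2$ and $1/\alpha<H<1$. On the line these are linear fractional stable motions. As $c\downarrow0$, their centred and normalized truncated variation converges in $L^1$ to a totally skewed stable variable of index $1+\alpha(1-H)/d$. We also find the exact asymptotics of the upper tail, uniformly over deviations much larger than the typical ones.

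## 1. Introduction

Let $X(t)$, $t\in Q=(0,1)^d$, be a real measurable random field. For $c>0$, an open cube $U$ and $f\in L^1(U)$, define the truncated variation
$$
TV^c(f,U)=\inf\{TV(g,U):\ \|f-g\|_{L^\infty(U)}\le c/2\}, \tag{1.1}
$$
where $TV(g,U)$ is the total mass in $U$ of the distributional gradient of $g$. We omit $U$ when $U=Q$. For $d=1$ and continuous $f$, Łochowski [11] identified (1.1) with the supremum of $\sum_i(|f(t_i)-f(t_{i-1})|-c)_+$ over all partitions.

On the line, laws of large numbers as $c\downarrow0$ are known for continuous semimartingales [12], and for fractional Brownian motions and stable Lévy processes [13]; see also [7]. For diffusions the fluctuations are described by a time-changed Brownian motion [12]. Bednorz and Łochowski proved tail bounds for processes with exponentially integrable increments [3]. In [4] they worked with a moment bound and a second condition on truncated increments, and suggested that heavy tails should be accessible in this way. Their inequalities bound the probability that $TV^c$ exceeds a large multiple of its typical size.

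In this paper we first show that one moment is enough, in any dimension (Theorem 1). We then determine how $TV^c$ actually concentrates for the stable analogues of fractional Brownian motion. Let $X$ be the moving average (3.1), with $1<\alpha<2$ and $1/\alpha<H<1$. Put
$$
\varepsilon=c^{1/H-1},\qquad \gamma=1+\frac{\alpha(1-H)}d,\qquad r=\frac\alpha\gamma .
$$
Our main results, Theorems 3 and 4, state that as $c\downarrow0$
$$
\varepsilon\,TV^c(X)=\kappa+\varepsilon^rS+o(\varepsilon^r)\quad\text{in }L^1,
$$
$$
\mathbf P(\varepsilon\,TV^c(X)-\kappa>u)\sim\varepsilon^\alpha T(u)\quad\text{uniformly for }u\gg\varepsilon^r .
$$
Here $\kappa>0$, and $S$ is a $\gamma$-stable functional of the jumps that drive $X$. The function $T$ has order $u^{-\gamma}$ near zero and $u^{-\alpha}$ near infinity. The constants are given by limits, not in closed form. For $d\ge2$ these fields are unbounded on every ball, and the range of $H$ is exact: $TV^c(X)=\infty$ a.s. when $H\le1/\alpha$ (Theorem 5).

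The closest earlier limit theorems concern sums of a fixed function of a one-parameter moving average. They are due to Surgailis [15] and, for power variations, to Basse-O'Connor, Lachièze-Rey and Podolskij [2], where the index $1+\alpha(1-H)$ appears. From these works we take the idea of adding up the mean responses to single jumps. Truncated variation is not a sum of that kind, since it is the value of a variational problem with no strict convexity. We use no information about its minimizers, only convexity, a Lipschitz bound and additivity up to boundary terms. To our knowledge the fluctuation and tail results are new even for $d=1$.

Throughout, $C$ denotes constants that depend only on the fixed parameters.

## 2. The control by one moment

Let $0<q<1$ and $1/q<k_0\le k$. Suppose that
$$
\|X(t)-X(s)\|_k\le C_1|t-s|^q,\qquad s,t\in Q. \tag{2.1}
$$
Kolmogorov's continuity criterion would require $kq>d$, which we do not assume. Let $\mathcal W(U)$ be the class of $f\in L^1(U)$ such that for every $\delta>0$ some $g\in W^{1,1}(U)$ satisfies $\|f-g\|_\infty\le\delta$.

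**Theorem 1.** *Under (2.1), $X\in\mathcal W(Q)$ a.s. Moreover, there is $C_2=C_2(d,q,k_0)$ such that for $0<c\le C_1$ and $u\ge1$,*
$$
\mathbf P\big(TV^c(X)>C_2C_1^{1/q}c^{1-1/q}u\big)\le u^{-kq}.
$$

**Proof.** We threshold a multiscale decomposition, as is customary in nonlinear approximation (see [5]). The thresholds decrease geometrically, as in [4]. By homogeneity assume $C_1=1$.

Fix a smooth probability density $\chi$ compactly supported in $Q$. For $h=2^{-n}$ put
$$
X_n(x)=\int_QX((1-h)x+hy)\chi(y)\,dy,
$$
$$
b_n=2^{nq}\Big(\iint_{Q^2}|X((1-h)x+hy)-X(x)|^{k_0}dx\,dy\Big)^{1/k_0}.
$$
Jensen's inequality gives $\|b_n\|_k\le d^{q/2}$. The function $X_n$ is smooth, and
$$
\nabla X_n(x)=-\frac{1-h}{h}\int_Q\big(X((1-h)x+hy)-X(x)\big)\nabla\chi(y)\,dy .
$$
Writing $\|\cdot\|$ for the norm of $L^{k_0}(Q)$, we get
$$
\|X_n-X\|\le C2^{-nq}b_n,\qquad \|\nabla X_n\|\le C2^{n(1-q)}b_n.
$$

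Let $\delta=q-1/k_0$ and fix $m\ge0$. Define
$$
B^{k_0}=\sum_{n\ge m}2^{-\delta(n-m)}(b_n+b_{n+1})^{k_0}.
$$
By Minkowski's inequality $\|B\|_k\le C_0$, where $C_0\ge1$ depends only on $d,q,k_0$.

Put $f_n=X_{n+1}-X_n$ and $c_n=\frac c2(1-2^{-\delta})2^{-\delta(n-m)}$, and let
$$
g=X_m+\sum_{n\ge m}\operatorname{sign}(f_n)(|f_n|-c_n)_+ .
$$
When $B<\infty$, we have $X_n\to X$ and the series converges in $L^1$. Also $|X-g|\le\sum c_n=c/2$.

By the Hölder and Chebyshev inequalities, the gradient of the $n$-th term has $L^1$ norm at most
$$
\|\nabla f_n\|\big(\|f_n\|/c_n\big)^{k_0-1}\le Cc^{1-k_0}2^{m(1-k_0q)}2^{-\delta(n-m)}(b_n+b_{n+1})^{k_0}.
$$
Hence $g\in W^{1,1}(Q)$ a.s., which proves the first assertion, and
$$
TV^c(X)\le Cc2^m(x+x^{k_0}),\qquad x=2^{-mq}B/c .
$$
Take the least $m\ge0$ with $2^{mq}c\ge C_0u^q$. Then $2^m\le2(C_0/c)^{1/q}u$, and $\mathbf P(x>1)\le u^{-kq}$ by Markov's inequality. ∎

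The condition $kq>1$ is needed. If $\zeta$ is uniform on $(0,1)$, then $X(t)=\log|t_1-\zeta|$ satisfies (2.1) whenever $kq\le1$. Its truncated variation is infinite, because a function of bounded variation is essentially bounded on almost every line parallel to an axis.

The exponent $kq$ is also optimal. Take $X(t)=c\mathbf 1_E\sin(2\pi Nt_1)$ with $N=\lceil uc^{-1/q}\rceil$ and $\mathbf P(E)=(Cu^q)^{-k}$. This field satisfies (2.1) with $C_1=1$, and $TV^c(X)\ge cN$ on $E$.

Theorem 1 extends [4, Corollary 1] to every dimension and every $p>0$.

**Corollary 1.** *Suppose (2.1) holds for all $k\ge1$ with $C_1=k^p$, where $p>0$. Then, for some $C=C(d,p,q)$,*
$$
\mathbf P(TV^c(X)>Cuc^{1-1/q})\le\exp(-u^{q/p}),\qquad u\ge1,\ 0<c\le1 .
$$

To see this, take $k_0=2/q$ and $k=k_0u^{q/p}$, and apply Theorem 1 with $e^{1/2}$ in place of $u$.

## 3. The stable fields

Fix $1<\alpha<2$ and $0<H<1$ with $\theta=H-d/\alpha\ne0$. Let $K\not\equiv0$ be smooth on $\mathbb R^d\setminus\{0\}$, with $K(\lambda x)=\lambda^\theta K(x)$ for $\lambda>0$. Let $\eta$ be a Poisson process on $\mathbb R^d\times\mathbb R$ with intensity
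$$
\nu(ds,d\xi)=\tfrac\alpha2|\xi|^{-1-\alpha}\,ds\,d\xi,
$$
and put $\tilde\eta=\eta-\nu$. We call a point $z=(s,\xi)$ a *jump* and write $h_z=\xi K(\cdot-s)$. Define
$$
X(t)=\int\xi\,\big(K(t-s)-K(-s)\big)\,\tilde\eta(ds,d\xi),\qquad t\in\mathbb R^d. \tag{3.1}
$$
This field is symmetric $\alpha$-stable and $H$-self-similar, and it has stationary increments [14]. It satisfies (2.1) with $q=H$ for every $1\le k<\alpha$. The basic examples are $K(t)=t_+^\theta$ on the line and $K(x)=|x|^\theta$ in $\mathbb R^d$.

We take measurable versions and regard paths as elements of $L^1_{\rm loc}$ modulo constants. For a Borel set $B$ invariant under $\xi\mapsto-\xi$, let $X_B$ be the integral (3.1) over $B$. This is a symmetric field, equal to the sum of the $h_z$ over $z\in\eta\cap B$, understood as a limit over symmetric sets of finite intensity. Being a conditional expectation of $X$, it also satisfies (2.1).

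**Until Section 7 we assume $H>1/\alpha$.** By Theorem 1, each $X_B$ then lies a.s. in $\mathcal W(U)$ for every cube $U$. Put
$$
\beta=1-\theta,\qquad \sigma=\alpha(1-H)=\alpha\beta-d .
$$
Then $\gamma=1+\sigma/d$ and $r=d/\beta$, and
$$
H>\tfrac12,\qquad 0<\sigma<1,\qquad \tfrac d2<\tfrac d\alpha<\beta<d,\qquad 1<\gamma<\alpha,\qquad 1<r<\alpha .
$$
We have $|\nabla^jK(x)|\le C_j|x|^{1-\beta-j}$ and $K\in W^{1,1}_{\rm loc}$. For a cube $P$ with side $\ell$ and centre $x_P$,
$$
N_P(z):=\int_P|\nabla h_z|\le C|\xi|\,\ell^d(\ell+|s-x_P|)^{-\beta}. \tag{3.2}
$$

We write $F=TV^1$ and $Q_L=(0,L)^d$.

**Lemma 1.** *(a) The functional $TV^c(\cdot,U)$ is convex, even and lower semicontinuous on $L^1(U)$. It is superadditive over disjoint subcubes. Adding $h\in W^{1,1}(U)$ changes it by at most $\int_U|\nabla h|$.*

*(b) If $f\in\mathcal W(U)$ and $U$ is divided into congruent cubes $P$ of side $\ell$, then*
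$$
0\le F(f,U)-\sum_PF(f,P)\le d|U|/\ell .
$$

**Proof.** Lower semicontinuity follows from compactness in $BV$ and lower semicontinuity of total variation [1, Chapter 3]. The rest of (a) is immediate from (1.1).

For (b), glue admissible functions on the cubes $P$ into one function $g$. Its variation is the sum of their variations and of the integral of $|g^+-g^-|$ over the interior faces, where $g^\pm$ are the traces. Take $f_\delta\in W^{1,1}(U)$ with $|f-f_\delta|\le\delta$. Its two traces agree, and $|g-f_\delta|\le\frac12+\delta$, so $|g^+-g^-|\le1+2\delta$. The faces have total area at most $d|U|/\ell$. Let $\delta\to0$. ∎

We now define an effective integrand, as in stochastic homogenization [6]. For $v\in\mathbb R^d$ let
$$
\kappa_\ell(v)=\ell^{-d}\,\mathbf EF(X+\langle v,\cdot\rangle,Q_\ell).
$$
This is finite by Theorem 1. By superadditivity and stationarity, it converges as $\ell\to\infty$ to $\kappa(v)=\sup_\ell\kappa_\ell(v)$. Lemma 1(b) gives
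$$
0\le\kappa(v)-\kappa_\ell(v)\le d/\ell . \tag{3.3}
$$
For fractional Brownian motion and $v=0$, this argument appears in [7].

Put
$$
\kappa=\kappa(0),\qquad \Lambda(v)=\kappa(v)-\kappa .
$$
We have $\kappa>0$. Otherwise $X$ would a.s. lie within $1/2$ of a constant on $Q$, which is impossible for a nondegenerate stable field.

The function $\Lambda$ is convex, even and $1$-Lipschitz. Convexity, the symmetry of $X$ and the divergence theorem give
$$
\kappa_\ell(v)\ge\ell^{-d}F(\langle v,\cdot\rangle,Q_\ell)\ge|v|-d/\ell.
$$
Therefore
$$
(|v|-\kappa)_+\le\Lambda(v)\le|v| . \tag{3.4}
$$

## 4. The response to a smooth drift

The key estimate says that a smooth drift of small slope $y$ raises the mean of $F$ per unit volume by much less than $y^\alpha$, up to a boundary error.

Fix $\tau>0$ with $3\tau<\min(2H-1,\,2-\alpha,\,1-\sigma)$, and an integer $n\ge1/\tau$. Put
$$
\alpha'=2-3\tau>\alpha,\qquad \sigma'=1-3\tau>\sigma .
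$$
Let $J\varphi(x)=(\nabla^j\varphi(x))_{j=1}^n$, and let $V$ be the linear span of the vectors $JK(x)$, $x\ne0$.

We have $JK(\lambda x)=(\lambda^{\theta-j}\nabla^jK(x))_j$, and distinct powers of $\lambda$ are linearly independent on every interval. Hence $V$ is the direct sum of its $n$ coordinate projections. For the same reason it is spanned by the vectors $JK(-s)$ with $d<|s|<2d$. By continuity, this annulus contains disjoint closed balls $O_1,\dots,O_m$ such that $(JK(-s_i))_{i\le m}$ is a basis of $V$ whenever $s_i\in O_i$.

For a cube $P$ of side $\ell\ge1$, let $\mathcal H_P$ be the Hilbert space of functions $\varphi$ modulo constants that satisfy $J\varphi\in V$ on $P$ and
$$
\|\varphi\|^2:=\sum_{j=1}^{n+1+d}\ell^{2j-2-d}\int_P|\nabla^j\varphi|^2<\infty .
$$
By Sobolev's inequality, $\sup_P|\nabla^j\varphi|\le C\ell^{1-j}\|\varphi\|$ for $1\le j\le n+1$.

Let $P^*$ be the concentric cube of side $3\ell$. Split $X$ into the near field $X^P=X_{P^*\times\mathbb R}$ and the independent far field $Y^P=X-X^P$. Call a jump *far* if $s\notin P^*$. A far jump satisfies $h_z\in\mathcal H_P$ and
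$$
\|h_z\|\le y(z):=C|\xi||s-x_P|^{-\beta},\qquad \nu\{z\text{ far}:\ y(z)>y\}=C\ell^{-\sigma}y^{-\alpha}. \tag{4.1}
$$
In a Hilbert space, independent random signs satisfy $\mathbf E\|\sum\pm h_i\|^{\alpha'}\le\sum\|h_i\|^{\alpha'}$. So the sum $Y_\delta$ of the far jumps with $y(z)\le\delta$ satisfies
$$
\mathbf E\|Y_\delta\|^{\alpha'}\le C\ell^{-\sigma}\delta^{\alpha'-\alpha}. \tag{4.2}
$$
Take $\delta=\ell^{-\sigma/\alpha}$ and use the triangle inequality for the other jumps. This shows that $Y^P\in\mathcal H_P$ a.s. and $\mathbf E\|Y^P\|\le C\ell^{H-1}$.

For deterministic $\varphi\in\mathcal H_P$ define
$$
\psi_P(\varphi)=\ell^{-d}\,\mathbf E\big[F(X^P+\varphi,P)-F(X^P,P)\big],\qquad
\Lambda_P(\varphi)=\ell^{-d}\int_P\Lambda(\nabla\varphi).
$$
Both functions are $1$-Lipschitz on $\mathcal H_P$ and vanish at zero.

**Lemma 2.** *For $\ell\ge1$ and $\varphi\in\mathcal H_P$,*
$$
|\psi_P(\varphi)-\Lambda_P(\varphi)|\le C(1+\|\varphi\|)\ell^{H-1}, \tag{4.3}
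$$
$$
0\le\psi_P(\varphi)\le C\big(\|\varphi\|^{\alpha'}+\ell^{-\sigma'}\big). \tag{4.4}
$$

**Proof.** Put $y=\|\varphi\|$. Replacing $X^P$ by $X$ changes $\psi_P$ by at most $2\mathbf E\|Y^P\|$. Divide $P$ into cubes of side comparable to $\sqrt\ell$, and on each replace $\varphi$ by its tangent at the centre. By Lemma 1 and (3.3),
$$
\Big|\ell^{-d}\mathbf EF(X+\varphi,P)-\ell^{-d}\int_P\kappa(\nabla\varphi)\Big|\le C(1+y)\ell^{-1/2}.
$$
Since $H>1/2$, this proves (4.3).

For a functional $G$ write
$$
[G]=\mathbf E\big[G(X^P+\varphi)+G(X^P-\varphi)-2G(X^P)\big].
$$
By symmetry, $2\ell^d\psi_P(\varphi)=[F(\cdot,P)]$, and this is nonnegative by convexity. Since $\psi_P(\varphi)\le y$, it remains to treat $1/\ell\le y\le1$ with $\ell$ large.

*Step 1: decomposition into scales.* Consider the dyadic subcubes $I$ of $P$ with sides $\lambda$ between $\lambda_0\in[1,2)$ and $\lambda_1\in(\ell^{\sigma'}/2,\ell^{\sigma'}]$. If $\lambda=\lambda_0$, put $G_I=F(\cdot,I)$. Otherwise put
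$$
G_I=F(\cdot,I)-\sum_{I'}F(\cdot,I'),
$$
where $I'$ runs over the children of $I$. Telescoping and Lemma 1(b) give
$$
[F(\cdot,P)]\le\sum_I[G_I]+C\ell^{d-\sigma'}. \tag{4.5}
$$
Adding $h$ changes $G_I$ by at most $2\int_I|\nabla h|$. If $\lambda>\lambda_0$, we also have $0\le G_I\le2d\lambda^{d-1}$ on $\mathcal W(I)$.

*Step 2: imitating the drift by jumps.* Fix $I$ and put
$$
M=(\lambda/y)^\tau\ge1,\qquad \rho=M\lambda\le\ell^{1-\tau}.
$$
For large $\ell$ the balls $x_I+\rho O_i$ lie in $P^*$. Their distance from $I$ is at least $\rho/2$.

Take any points $s_i=x_I+\rho s_i'$ with $s_i'\in O_i$. The vector $(\rho^{j-1}\nabla^j\varphi(x_I))_{j\le n}$ belongs to $V$ and has norm at most $Cy$. It therefore equals $\sum_it_i'JK(-s_i')$ with $|t'|\le Cy$. Set
$$
t=\rho^\beta t',\qquad \tilde\varphi=\sum_it_iK(\cdot-s_i).
$$
By homogeneity $J\tilde\varphi(x_I)=J\varphi(x_I)$. On $I$, the derivatives of order $n+1$ of both functions are bounded by $Cy\rho^{-n}$. Taylor's formula gives
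$$
\sup_I|\nabla(\varphi-\tilde\varphi)|\le CyM^{-n}. \tag{4.6}
$$

*Step 3: averaging over jump sizes.* Put $b=(\rho^d/M)^{1/\alpha}$ and fix a smooth probability density $\chi$ supported in $[1,2]$. Let $\mu_i$ be the product of the uniform law on $x_I+\rho O_i$ and the law $b^{-1}\chi(\xi/b)\,d\xi$. Then $\nu\ge c_0M\sum_i\mu_i$ for a constant $c_0>0$. We may therefore realize $\eta$ as a sum of independent Poisson processes, $m$ of which have the intensities $c_0M\mu_i$.

Outside an event of probability at most $me^{-c_0M}$, each of these $m$ processes has a first sampled point $(s_i,\xi_i)$. Condition on everything except $\xi_1,\dots,\xi_m$, and denote the remaining expectation by $\mathbf E'$. The function
$$
\Gamma(t)=\mathbf E'\,G_I\Big(X^P+\sum_it_iK(\cdot-s_i)\Big),\qquad t\in\mathbb R^m,
$$
is a convolution with a smooth density of scale $b$. We claim that
$$
|\nabla^2\Gamma|\le C\lambda^{d-1}b^{-2}.
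$$
For $\lambda>\lambda_0$, put both derivatives on the density and use the bound on $G_I$. For $\lambda=\lambda_0$, put one derivative on the density. The function being convolved then has Lipschitz constant at most $C\rho^{-\beta}\le C/b$, which gives the claim.

Replace $\varphi$ by $\tilde\varphi$ using (4.6), and use the Lipschitz bound on the exceptional event. We obtain
$$
|[G_I]|\le C\lambda^{d-1}b^{-2}\rho^{2\beta}y^2+C\lambda^dy\,(M^{-n}+e^{-c_0M}).
$$
Now $b^{-2}\rho^{2\beta}=M^{2/\alpha}\rho^{2-2H}\le M^3\lambda^{2-2H}$ and $M^{-n}\le y/\lambda$. Consequently
$$
\lambda^{-d}|[G_I]|\le C\lambda^{1-2H+3\tau}y^{\alpha'}+C\lambda^{-1}y^2 .
$$
Both powers of $\lambda$ are negative, and there are $(\ell/\lambda)^d$ cubes of side $\lambda$. Summing in (4.5) proves (4.4). ∎

Apply Lemma 2 to a linear function and let $\ell\to\infty$. This gives
$$
\Lambda(v)\le C|v|^{\alpha'}\quad\text{for }v\in\operatorname{span}\{\nabla K(x):x\ne0\}. \tag{4.7}
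$$
Since $\beta<d<\alpha'\beta$ and $\nabla K$ is unbounded near zero, (3.4) and (4.7) imply
$$
A:=\int_{\mathbb R^d}\Lambda(\nabla K(x))\,dx\in(0,\infty).
$$

## 5. The approximation by single jumps

Define the response to one jump by
$$
\Psi_L(z)=\int_{Q_L}\Lambda(\nabla h_z),\qquad \Psi=\Psi_1.
$$
Homogeneity and Fubini's theorem give
$$
0\le\Psi_L(s,\xi)\le A|\xi|^r,\qquad \int\Psi_L(s,\xi)\,ds=L^dA|\xi|^r. \tag{5.1}
$$
As $r<\alpha<2r$, the function $\Psi_L$ is $\nu$-integrable on $\{|\xi|>1\}$ and square integrable on $\{|\xi|\le1\}$. Thus $S_L=\int\Psi_L\,d\tilde\eta$ is well defined and centred. Put
$$
W_L=F(X,Q_L)-\kappa L^d-S_L .
$$

**Theorem 2.** *Let $X$ be the field (3.1), with $1<\alpha<2$ and $1/\alpha<H<1$. For every $\delta>0$ there is $R_0$ such that, whenever $L\ge R\ge R_0$, one can write $W_L=W'+W''$ with*
$$
\mathbf E(W')^2\le\delta L^dR^{d-\sigma},\qquad \mathbf E|W''|\le\delta L^dR^{-\sigma}.
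$$

**Proof.** We need two lemmas. The first shows that the far jumps act one at a time.

**Lemma 3.** *As the side $\ell$ of $P$ tends to infinity,*
$$
\mathbf E\Big|\psi_P(Y^P)-\sum_{z\in\eta,\ z\text{ far}}\Lambda_P(h_z)\Big|=o(\ell^{-\sigma}).
$$

**Proof.** Fix $\delta\in(0,1)$, and call a far jump *large* if $y(z)>\delta$. By (4.1) and (4.7), the other far jumps contribute at most $C\ell^{-\sigma}\delta^{\alpha'-\alpha}$ to the mean of the sum. We remove them from the sum and distinguish three cases.

If there is no large jump, then $Y^P=Y_\delta$. By (4.4) and (4.2), this case contributes at most $C\ell^{-\sigma}\delta^{\alpha'-\alpha}+C\ell^{-\sigma'}$.

If $z$ is the only large jump, (4.3) bounds the difference by $\|Y_\delta\|+C(1+y(z))\ell^{H-1}$. Since $Y_\delta$ is independent of the large jumps, this case contributes at most $C_\delta\ell^{-\sigma}(\ell^{-\sigma/\alpha'}+\ell^{H-1})$.

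If there are at least two large jumps, the difference is at most $\|Y_\delta\|+\sum_{z\text{ large}}y(z)$. By (4.1), this case contributes at most $C_\delta\ell^{-2\sigma}$.

Multiply by $\ell^\sigma$, let $\ell\to\infty$, and then let $\delta\to0$. ∎

The second lemma is a local form of the Poincaré inequality, related to the usual $L^2$ bound for Skorohod integrals. Write $D_zZ$ for the change in a Poisson functional $Z$ when the point $z$ is added.

**Lemma 4.** *Let $Z_i$ be finitely many integrable functionals of a Poisson process $\eta$ with $\sigma$-finite intensity $\nu$. Suppose every point belongs to at most $m$ of the measurable sets $B_i$. Then*
$$
\mathbf E\Big(\sum_i\big(Z_i-\mathbf E[Z_i\mid\eta|_{B_i^c}]\big)\Big)^2\le m\sum_i\int\mathbf E(D_zZ_i)^2\,\nu(dz).
$$

**Proof.** Assume the right side is finite. The Poincaré inequality $\operatorname{Var}Z\le\int\mathbf E(D_zZ)^2d\nu$ holds for integrable $Z$, so $Z_i\in L^2$. Its chaos kernels $f_{i,j}$ satisfy
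$$
\int\mathbf E(D_zZ_i)^2d\nu=\sum_{j\ge1}j\,j!\,\|f_{i,j}\|_2^2 .
$$
For these facts see [10, Chapter 18].

Subtracting the conditional expectation multiplies $f_{i,j}(z_1,\dots,z_j)$ by the indicator that some argument lies in $B_i$. At any given $(z_1,\dots,z_j)$, at most $mj$ of these indicators are nonzero. The claim follows from the Cauchy–Schwarz inequality and the orthogonality of the chaoses. ∎

We return to the theorem. Fix $\vartheta\in(0,1)$ and divide $Q_L$ into congruent cubes $P$ of side $\ell\in[\vartheta R/2,\vartheta R]$. Put
$$
a=R^\beta,\qquad B_P=P^*\times[-a,a],\qquad B_P'=P^*\times\{|\xi|>a\}.
$$
By (3.2) and $d/2<\beta<d$,
$$
\sum_P\int_{|\xi|\le a}N_P^2\,d\nu\le CL^da^{2-\alpha}\ell^{2(d-\beta)}\le C\vartheta^{2(d-\beta)}L^dR^{d-\sigma}, \tag{5.2}
$$
$$
\sum_P\int_{B_P'}N_P\,d\nu\le CL^da^{1-\alpha}\ell^{d-\beta}\le C\vartheta^{d-\beta}L^dR^{-\sigma}. \tag{5.3}
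$$

We pass from $F(X,Q_L)$ to $S_L$ in five steps. Every $o(\cdot)$ refers to $R\to\infty$ with $\vartheta$ fixed, and is uniform in $L\ge R$.

1. Replace $F(X,Q_L)$ by $\sum_PF(X,P)$. The error is at most $dL^d/\ell$, which is $o(L^dR^{-\sigma})$ because $\sigma<1$.

2. Replace each $F(X,P)$ by its conditional expectation given the jumps outside $B_P$. To estimate the total error, condition on the jumps with $|\xi|>a$ and apply Lemma 4 to the others. Here $m=3^d$ and $|D_zF(X,P)|\le N_P(z)$. The error is centred, and its variance is at most $3^d$ times (5.2).

3. Replace these conditional expectations by those given only the far jumps. The two coincide if $X$ is replaced by $X-X_{B_P'}$. So the total error in $L^1$ is at most twice (5.3). Up to a constant, we are left with $\sum_P\ell^d\psi_P(Y^P)$.

4. By Lemma 3, up to a constant and an error $o(L^dR^{-\sigma})$ in $L^1$, this equals
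$$
\sum_P\int_{s\notin P^*}\Big(\int_P\Lambda(\nabla h_z)\Big)\,\tilde\eta(dz).
$$

5. To obtain $S_L$, add the same integrals over $B_P$ and $B_P'$. Their integrands are at most $N_P$. The first sum is centred, with variance at most $3^d$ times (5.2). The second has $L^1$ norm at most twice (5.3).

Let $W'$ collect the two centred square integrable errors, and let $W''$ collect the other errors. Then $W_L-W'-W''$ is a constant. By (3.3), its absolute value is at most $dL^{d-1}+\mathbf E|W''|$. Since $L^{d-1}\le L^d/R$, it can be absorbed into $W''$. Choosing first $\vartheta$ small and then $R_0$ large proves the theorem. ∎

## 6. The limit law and the tails

Put $L=c^{-1/H}$, so that
$$
\varepsilon=L^{H-1},\qquad \varepsilon^\alpha=L^{-\sigma},\qquad \varepsilon^r=L^{d/\gamma-d}.
$$
The map $(s,\xi)\mapsto(Ls,L^{d/\alpha}\xi)$ preserves $\nu$ and turns $X$ into $L^HX(\cdot/L)$. It follows that
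$$
\varepsilon TV^c(X)-\kappa=Z_c+E_c,\qquad Z_c=\int\Psi(s,\varepsilon\xi)\,\tilde\eta(ds,d\xi), \tag{6.1}
$$
where $E_c$ has the law of $L^{-d}W_L$.

A change of variables gives
$$
\Psi(s,\xi)=|\xi|^r\int_{|\xi|^{-1/\beta}(Q-s)}\Lambda(\nabla K(x))\,dx .
$$
Therefore, as $\varepsilon\to0$,
$$
\varepsilon^{-r}\Psi(s,\varepsilon\xi)\to A|\xi|^r\mathbf 1_Q(s)\quad\text{a.e.} \tag{6.2}
$$
By (5.1) and Scheffé's lemma, (6.2) holds in $L^1(ds)$ for each $\xi$. By dominated convergence it then holds in $L^1(\nu)$ on $\{|\xi|>a\}$ and in $L^2(\nu)$ on $\{|\xi|\le a\}$, for every $a>0$.

**Theorem 3.** *Let $X$ be the field (3.1), with $1<\alpha<2$ and $1/\alpha<H<1$, and let $\varepsilon=c^{1/H-1}$. As $c\downarrow0$, we have $\varepsilon TV^c(X)\to\kappa$ a.s., and*
$$
\varepsilon^{-r}\big(\varepsilon TV^c(X)-\kappa\big)\longrightarrow S=A\int_{Q\times\mathbb R}|\xi|^r\,\tilde\eta(ds,d\xi)\quad\text{in }L^1 .
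$$
*The variable $S$ is centred and $\gamma$-stable. Its Lévy measure is carried by $(0,\infty)$ and has tail $A^\gamma u^{-\gamma}$.*

**Proof.** By (6.2), $\varepsilon^{-r}Z_c\to S$ in $L^1$. Theorem 2 with $R=L^{1/\gamma}$, so that $L^d=R^{d+\sigma}$, gives $\mathbf E|W_L|=o(L^{d/\gamma})$. This says that $\mathbf E|E_c|=o(\varepsilon^r)$.

In particular $\mathbf E|\varepsilon TV^c(X)-\kappa|=O(\varepsilon^r)$. This gives a.s. convergence along every geometric sequence of values of $c$. Letting the ratio tend to one and using monotonicity in $c$ gives the full limit. ∎

To describe the tails, put
$$
T(u)=\nu\{z:\Psi(z)>u\},\qquad A_\infty=\int_{\mathbb R^d}\Big(\int_Q|\nabla K(x-s)|\,dx\Big)^\alpha ds .
$$
The constant $A_\infty$ is finite by (3.2).

**Theorem 4.** *Under the assumptions of Theorem 3, let $u_c/\varepsilon^r\to\infty$ as $c\downarrow0$. Then, uniformly in $u\ge u_c$,*
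$$
\mathbf P(\varepsilon TV^c(X)-\kappa>u)\sim\varepsilon^\alpha T(u),\qquad
\mathbf P(\varepsilon TV^c(X)-\kappa<-u)=o(\varepsilon^\alpha T(u)).
$$
*Moreover, $T(u)\sim A^\gamma u^{-\gamma}$ as $u\to0$, and $T(u)\sim A_\infty u^{-\alpha}$ as $u\to\infty$.*

**Proof.** We begin with $T$. By scaling,
$$
u^\gamma T(u)=\nu\{u^{-1}\Psi(s,u^{1/r}\xi)>1\}.
$$
This set lies in $\{A|\xi|^r>1\}$, so by (6.2) its measure tends to $A^\gamma$ as $u\to0$.

By (3.4), $N_Q-\kappa\le\Psi\le N_Q$. Since $\nu\{N_Q>u\}=A_\infty u^{-\alpha}$, this gives the asymptotics at infinity. Finally, convexity gives $\Psi(s,\lambda\xi)\ge\lambda\Psi(s,\xi)$ for $\lambda\ge1$. Hence
$$
T(u)\asymp\min(u^{-\gamma},u^{-\alpha}),\qquad \lambda^{-\alpha}T(u)\le T(\lambda u)\le T(u)\quad(\lambda\ge1). \tag{6.3}
$$

Put $w=\varepsilon^\alpha T(u)$, which tends to zero uniformly in $u\ge u_c$. By passing to subsequences, we may assume that $u$ is bounded or that $u\to\infty$.

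*Bounded $u$.* The variable $Z_c$ is a compensated Poisson sum of nonnegative terms whose intensity has tail $\varepsilon^\alpha T$. Fix $\delta\in(0,1/2)$ and call a term large if it exceeds $\delta u$. By (6.3):

- the compensated sum of the other terms has variance at most $C\delta^{2-\alpha}u^2w$;
- the compensator of the large terms is $O_\delta(uw)$;
- two or more large terms occur with probability $O_\delta(w^2)$.

By Chebyshev's inequality, the probability that no large term occurs and $|Z_c|>u$ is eventually at most $C\delta^{2-\alpha}w$. If exactly one occurs, $Z_c$ equals that term plus an independent variable that is $o(u)$ in probability. Using (6.3) and letting $\delta\to0$, we get
$$
\mathbf P(Z_c>u)\sim w,\qquad \mathbf P(Z_c<-u)=o(w). \tag{6.4}
$$

Now apply Theorem 2 with $R^d=\min(u,1)L^d$, which tends to infinity. For every fixed $\delta>0$, the Chebyshev and Markov inequalities give
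$$
\mathbf P(|E_c|>\delta u)=o(L^dR^{-d-\sigma})=o(w).
$$
The claim follows from (6.1) and (6.3), using (6.4) at the levels $(1\pm\delta)u$.

*The case $u\to\infty$.* The lower tail eventually vanishes, and $w\sim A_\infty(\varepsilon/u)^\alpha$. Call a jump large if $\varepsilon N_Q(z)>\delta u$. Let $X'$ be the field formed by the other jumps, and put $Y=\varepsilon TV^c(X')$.

Convexity, symmetry and (3.3) give $\mathbf EY\le\kappa$. The Poincaré inequality gives $\operatorname{Var}Y\le C\delta^{2-\alpha}u^2w$. So the case of no large jump contributes at most $C\delta^{2-\alpha}w$ to the upper tail. The case of two or more contributes $O_\delta(w^2)$.

If $z$ is the only large jump, then $X=X'+h_z$, and (1.1) gives
$$
\varepsilon TV^{2c}(h_z)-Y\le\varepsilon TV^c(X)\le\varepsilon N_Q(z)+Y .
$$
Here $Y$ is independent of $z$ and is $o(u)$ in probability. By lower semicontinuity, $TV^c(h_z)\uparrow N_Q(z)$ as $c\downarrow0$. Therefore, uniformly in $v\ge1$,
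$$
\nu\{\varepsilon TV^{2c}(h_z)>v\}=(\varepsilon/v)^\alpha\,\nu\{TV^{2c\varepsilon/v}(h_z)>1\}\sim A_\infty(\varepsilon/v)^\alpha .
$$
The right side equals $\nu\{\varepsilon N_Q>v\}$. So the case of one large jump contributes $(1+o(1))w$. Letting $\delta\to0$ completes the proof. ∎

## 7. The case $H\le1/\alpha$

It remains to show that the restriction on $H$ is necessary. The standing assumption $\theta\ne0$ excludes only the case $d=1$, $H=1/\alpha$, which corresponds to stable Lévy motion.

**Theorem 5.** *Let $X$ be the field (3.1), with $1<\alpha<2$, $0<H\le1/\alpha$ and $\theta\neq0$. Then a.s. $TV^c(X)=\infty$ for all $c>0$.*

**Proof.** Here $\theta<0$. Fix $c$. Integrating by parts against a fixed test function shows that, for some $a>0$, we have $TV^c(h_z)\ge1$ whenever $s\in[\frac14,\frac34]^d$ and $|\xi|\ge a$.

Mark a dyadic cube $P\subset Q$ of side $\ell$ if its concentric cube of side $\ell/2$ carries a jump with $a\ell^{|\theta|}\le|\xi|<a(2\ell)^{|\theta|}$. By scaling, this jump satisfies $TV^c(h_z,P)\ge\ell^{d-1}$. The marks are independent and have probabilities of order $\ell^{\alpha H}$.

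Choose $n_0$ so that, with probability at least $1/2$, the marked cubes of generations $n\ge n_0$ have total volume at most $1/2$. Let $P_i$, with sides $\ell_i$, be the maximal ones among these cubes. On the event just described, at least half of the cubes in each generation have no marked ancestor of generation at least $n_0$.

By Chebyshev's inequality and the Borel–Cantelli lemma, every sufficiently late generation $n$ then contains at least a fixed positive multiple of $2^{n(d-\alpha H)}$ cubes $P_i$. Since $\alpha H\le1$, we get $\sum_i\ell_i^{d-1}=\infty$.

Condition on the positions and absolute sizes of all jumps. Convexity and evenness give
$$
TV^c(h,P)\le\max_\pm TV^c(f\pm h,P).
$$
Flipping the sign of the jump that marks $P_i$ therefore shows that $TV^c(X,P_i)\ge\ell_i^{d-1}$ with conditional probability at least $1/2$. Any finite positively weighted sum of the indicators of such events reaches a quarter of the total weight with probability at least $1/3$. By superadditivity, $\mathbf P(TV^c(X)=\infty)\ge1/6$.

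Letting $c\to\infty$, we find that $X$ belongs to the Borel subspace $BV(Q)+L^\infty(Q)$ of $L^1(Q)$ with probability at most $5/6$. A symmetric stable law gives every measurable linear subspace probability zero or one [8]. So this probability is zero. ∎
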